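# How Much Can Multi-step Inertia Accelerate Block-Randomized Gradient Methods?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Midas-LL1 method for block term tensor decomposition updates one of $N$ blocks at random and extrapolates only that block, using the last $t$ iterations. We determine how the best mean-square rate of this scheme depends on $t$. Let $\ell=\log\frac{N}{N-1}$. On quadratics with condition number $\kappa$, optimal constant parameters accelerate the method by the factor $e^{\sqrt{\ell t}}$, up to powers of $t$, until this factor reaches $\kappa^{1/3}$. With nonnegative inertial parameters the factor is only $O(t)$. A gain of a small power of $\kappa$ therefore needs depth $\Theta(\log^2\kappa)$ with negative parameters and polynomial depth without them. The root-exponential gain also holds with unbiased variance-reduced gradients, and locally for rank-$(L_j,L_j,1)$ decomposition. With half the exponent, it holds globally on all smooth strongly convex functions.

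## 1 Introduction

We consider the multi-block problem
$$\min_{x=(x_1,\dots,x_N)} f(x),\qquad N\ge2, \tag{1}$$
where $f$ is smooth. Block term tensor decomposition [3] is an example with $N=3$. Let $P_0,P_1,\dots$ be the projections onto independent, uniformly sampled blocks. Put $d^k=x^k-x^{k-1}$, with $d^k=0$ for $k\le0$. We study the iteration
$$x^{k+1}=x^k+P_k\Big[\sum_{i=1}^t\alpha_id^{k+1-i}-\eta\nabla f\Big(x^k+P_k\sum_{i=1}^t\beta_id^{k+1-i}\Big)\Big],\qquad\eta>0, \tag{2}$$
in which the gradient may be replaced by an estimator. This is the Midas-LL1 scheme of Liu, Wang and Cui [9], with constant parameters and no regularizer.

Multi-step inertia with parameters of either sign was studied by Liang, Fadili and Peyré [8] for deterministic splitting methods. Liu et al. [9] combined it with block sampling and proved an $O(\varepsilon^{-2})$ stationarity bound. They observed that $t=3$ outperforms $t=1$, and remarked that a negative parameter can help. Their analysis shows no gain from either choice.

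The difficulty is that the only memory in (2) is the trajectory, and every step erases the intended move in $N-1$ blocks. For $t=1$, Sun et al. [13] proved convergence and found that inertia helps little in experiments. The mean-square bounds of Loizou and Richtárik [10] for coordinate-wise momentum show no acceleration. Known accelerated methods do not erase their memory in this way. Nesterov's coordinate method [11] extrapolates all blocks and gains a factor $\sqrt\kappa$. Garg and Dereziński [7] show that full-vector momentum gains a factor proportional to the batch size. Yarotsky [15] accelerates SGD on power-law spectra with auxiliary memory vectors, using a frequency-domain noise condition and root-exponential rational approximation.

We ask how much acceleration depth $t$ can provide in (2), and whether the signs of the parameters matter. To our knowledge, neither question has been studied. Our contributions are as follows.

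- **(i)** No constant parameters gain more than $O(\min\{e^{\sqrt{\ell t}},\kappa^{1/3}\})$ on quadratics. If $\alpha_i\ge0$ and $|\beta_i|\le1$, which includes the range $[0,1]$ used in [9], the gain is $O(t)$ (Theorem 1).
- **(ii)** Explicit signed parameters attain the first bound up to powers of $t$, also with variance-reduced gradients (Theorem 2). They give the same local rate for block term decomposition (Theorem 3).
- **(iii)** With a smaller stepsize, the same parameters gain $t^{-O(1)}e^{\frac12\sqrt{\ell t}}$ on all smooth strongly convex functions (Theorem 4). The proof couples the method with a copy that skips one sampled block.

Several tools are borrowed. Treating erasures as white noise subject to an $H^2$ condition is standard in networked control [6]. Moving noise away from low frequencies is the principle of sigma-delta quantization, where Chebyshev designs also appear [2]. The stepsize bound in Lemma 4 is the classical gain-margin argument [14].

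Section 2 collects preliminaries, and Section 3 constructs the parameters. Section 4 proves the theorems. Section 5 compares signed and nonnegative inertia, and Section 6 concludes.

## 2 Preliminaries

Throughout, $N$ is fixed and $p=1/N$, so that $1-p=e^{-\ell}$ and $e^\ell\le2$. The symbols $O$, $o$ and $\asymp$ refer to $t\to\infty$, with constants depending only on $N$. We write $\mathbb E_k$ for expectation given the first $k$ iterations.

Let $\kappa=L/\mu\ge2$. Let $\mathcal S$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, with arbitrary block dimensions. Let $\mathcal Q\subset\mathcal S$ be the quadratics.

**Definition 1.** The parameters $(\eta,\alpha,\beta)$ have *rate* $r\in(0,1]$ on a class if
$$\sum_k(1+r)^{2k}\,\mathbb E|x^k-x^*|^2<\infty$$
for every $f$ in the class and every $x^0$, where $x^*$ minimizes $f$. The *gain* $G_t(\kappa)$ is the supremum of $\kappa r$ over all parameters of depth $t$ and their rates on $\mathcal Q$. The gain $G_t^{\mathcal S}$ is defined in the same way on $\mathcal S$. The gain $G_t^+$ is defined on $\mathcal Q$ under the restrictions $\alpha_i\ge0$ and $|\beta_i|\le1$.

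Without inertia the rate is of order $1/\kappa$, so the gain measures the speed-up.

We write $R=1+r$ and identify a sequence $(q^k)_{k\ge0}$ with the series $\sum_kq^kz^k$. For a horizon $m$, put
$$\|q\|^2=\sum_{k\le m}R^{2k}\,\mathbb E|q^k|^2,$$
with inner product $\langle\!\langle\cdot,\cdot\rangle\!\rangle$. If $F$ is analytic on $|z|\le R$, let $\|F\|_R^2$ be the mean of $|F|^2$ over $|z|=R$. Parseval's identity and causality give
$$\|Fq\|\le\max_{|z|\le R}|F(z)|\,\|q\|,\qquad \|Fw\|\le\|F\|_R\|w\|. \tag{3}$$
The second inequality is for martingale differences $w$, and it is an equality when $m=\infty$.

The next lemma restates the Szegő recursion and the Bernstein–Szegő formula [12, §§1.5, 1.7].

**Lemma 1.** *Let $F$ be a real polynomial of degree at most $t+1$, with $F(0)=1$ and no zeros in $|z|\le1$. There are $\gamma_0,\dots,\gamma_t\in(-1,1)$ such that the recursion*
$$F_0=1,\qquad F_{j+1}(z)=F_j(z)-\gamma_jz^{j+1}F_j(1/z)$$
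*ends with $F_{t+1}=F$, and $|z^{j+1}F_j(1/z)|\le|F_j(z)|$ for $|z|\le1$. The means of $|F|^{-2}$ and $z|F|^{-2}$ over the unit circle are $m_0=\prod_{j=0}^t(1-\gamma_j^2)^{-1}$ and $\gamma_0m_0$.*

### 2.1 Block term decomposition

For rank-$(L_j,L_j,1)$ decomposition of $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$, the objective is
$$f(A_1,A_2,A_3)=\frac1{2I_1I_2I_3}\Big\|\mathcal X-\sum_j(A_{1,j}A_{2,j}^\top)\circ c_j\Big\|_F^2. \tag{4}$$
Here $A_1$ and $A_2$ have column blocks $A_{1,j}$ and $A_{2,j}$ of width $L_j$, and $A_3$ has columns $c_j$. We need an infinitesimal form of De Lathauwer's uniqueness condition [3].

**Proposition 1.** *Suppose that $f(x^*)=0$ at $x^*=(A_1,A_2,A_3)$, that $A_1$ and $A_2$ have full column rank, and that the $c_j$ are nonzero and pairwise non-proportional. Then $x^*$ lies on a smooth manifold $\mathcal M$ of zeros of $f$ with $T_{x^*}\mathcal M=\ker\nabla^2f(x^*)$.*

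*Proof.* Let $\mathcal M$ be the local orbit formed by the points $(A_{1,j}G_j,\ s_j^{-1}A_{2,j}G_j^{-\top},\ s_jc_j)$, with $G_j$ near $I$ and $s_j$ near $1$. Its tangent space lies in the kernel.

Conversely, a kernel vector satisfies
$$\dot A_1C_iA_2^\top+A_1C_i\dot A_2^\top+A_1\dot C_iA_2^\top=0$$
for every slice $i$, where $C_i=\operatorname{diag}_j(c_{j,i}I_{L_j})$. Projecting off the ranges of $A_1$ and $A_2$ gives $\dot A_1=A_1X$ and $\dot A_2=A_2Y^\top$ for some $X,Y$. Hence $XC_i+C_iY+\dot C_i=0$. Non-proportionality forces the off-diagonal blocks of $X$ and $Y$ to vanish. The diagonal blocks give $X_{jj}+Y_{jj}=-\theta_jI$ and $\dot c_j=\theta_jc_j$ for scalars $\theta_j$. This is a tangent vector of $\mathcal M$. ∎

### 2.2 Multi-step inertia as a noisy filter

Put $g^k=p\eta\nabla f(x^k)$ and $w^k=d^k-\mathbb E_{k-1}d^k$, with $w^0=0$.

**Lemma 2.** *Suppose that $\beta=0$, or that $f$ is quadratic and all diagonal blocks of its Hessian equal $hI$. Let $a(z)=1-p\sum_i(\alpha_i-\eta h\beta_i)z^i$. Then (2) satisfies*
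$$ad=w-zg,\qquad \mathbb E|w^k|^2=e^{-\ell}\,\mathbb E|d^k|^2. \tag{5}$$
*If $f=\frac12\langle x,Hx\rangle$, then on the $\lambda$-eigenspace of $p\eta H$,*
$$d=-\frac{\lambda z}{D_\lambda}x^0+S_\lambda w,\qquad D_\lambda=(1-z)a+\lambda z,\qquad S_\lambda=\frac{1-z}{D_\lambda}. \tag{6}$$

*Proof.* We have $d^{k+1}=P_ku^k$, where $u^k=\sum_i(\alpha_i-\eta h\beta_i)d^{k+1-i}-\eta\nabla f(x^k)$. Thus $\mathbb E_kd^{k+1}=pu^k$ and $\mathbb E_k|d^{k+1}|^2=p|u^k|^2$, which gives (5). Substituting $(1-z)x=x^0+d$ gives (6). ∎

## 3 Block-randomized SGD with signed multi-step inertia

By (5) and (6), sampling noise is fed back with amplification $e^{-\ell}\|S_\lambda\|_R^2$. This must stay below one. At the same time we want a large effective stepsize $\eta/a(1)$. The following polynomial achieves both. Put $\varrho=1+t^{-7}$.

**Lemma 3.** *For large $t$ there is a real polynomial $b$ of degree $t-1$, with $b(0)=1$, such that $M=b(1)$ and $\chi=b'(1)/M$ satisfy the following.*

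- *(a) $M\asymp t^{-1/2}e^{\sqrt{\ell t}}$ and $2\le\chi\le t$.*
- *(b) If $|z-1|\le t^{-3}$, then $b(z)=M(1+O(t^{-2}))$ and $b'(z)=M(\chi+O(t^{-1}))$.*
- *(c) If $|z|\le\varrho$, then $|b(z)|\ge1/3$. If also $|z|\ge1$ and $|z-1|\ge t^{-3}$, then $|(1-z)b(z)|^{-2}\le e^{\ell-5/t}$.*

*Proof.* Let $n=t-1$, and define $\sigma\in(0,1)$ by $\sigma^{-2n}=e^{\ell-10/t}$. With $T_n$ the Chebyshev polynomial, put
$$T(\omega)=T_n\big(\sigma^{-1}\cos\tfrac\omega2\big),\qquad T_*=T(0),\qquad s=4\sin^2\tfrac\omega2,$$
$$\Omega_1=\frac{1-T^2/T_*^2}{s},\qquad \Omega=\Omega_1+\frac{T^2}{t}.$$
Here $T_*=\cosh(n\operatorname{arccosh}\sigma^{-1})\asymp e^{\sqrt{\ell t}}$, and $|T|\le T_*$ for real $\omega$.

If $y_j$ are the zeros of $T_n$, then $T^2/T_*^2=\prod_{j=1}^n(1-s/s_j)$, where $s_j=4(1-\sigma^2y_j^2)\ge4(1-\sigma^2)\asymp1/t$. So $\Omega$ is an even trigonometric polynomial of degree $n$. Treating $s\le\min s_j$ and $s\ge\min s_j$ separately gives
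$$0\le\Omega_1\le\sum_js_j^{-1}=\Omega_1(0)=O(t^2).$$
It follows that $1/4\le\Omega\le\Omega(0)\asymp T_*^2/t$.

By the Fejér–Riesz theorem, $\Omega(\omega)=c_0\,b(e^{i\omega})b(e^{-i\omega})$, where $b$ is real, $b(0)=1$, and $b$ has no zeros in $|z|\le1$. The number $\log c_0$ is the mean of $\log\Omega$, which equals the mean of $\log(s\Omega)$.

Let $\mathsf g(y)=\frac1\pi\int_0^\pi\log|2y-2\cos\varphi|\,d\varphi=\operatorname{arccosh}\max\{1,|y|\}$. Then $|T_n|\le e^{n\mathsf g}$ on $\mathbb R$. By Fubini's theorem, $\mathsf g(\sigma^{-1}\cos\frac\omega2)$ has mean $\log\sigma^{-1}$. Since
$$s\Omega=1+(s/t-T_*^{-2})T^2\le1+4T^2/t,$$
we get $1/4\le c_0\le(1+4/t)\sigma^{-2n}\le e^{\ell-6/t}$.

This gives the order of $M$, and $8^{-1/2}\le|b|\le M$ on the unit disc. On the unit circle it also gives $|(1-z)b|^{-2}\le e^{\ell-6/t}$ whenever $s\ge t/T_*^2$.

Harnack's inequality yields $\log(M/b(y))\ge\frac{1-y}{1+y}\log M$ for $0<y<1$. Hence $\chi\ge\frac12\log M\ge2$. Bernstein's inequality $|b^{(j)}(1)|\le n^jM$ gives $\chi\le t$ and (b).

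It remains to pass from the unit circle to radius $\varrho$. For real $y$ we have $|T_n^{(j)}(y)|\le n^{2j}\max\{1,|T_n(y)|\}$. This follows from Markov's inequality if $|y|\le1$, and from $\sum_i|y-y_i|^{-1}\le n^2$ otherwise. Combining this with Bernstein's inequality for $\Omega_1$ gives
$$\Omega(\omega+h)=\Omega(\omega)(1+O(1/t))\qquad(\omega\in\mathbb R,\ h\in\mathbb C,\ |h|\le3t^{-4}).$$
So $b$ has no zeros in $|z|\le1+3t^{-4}$, and $|b'/b|\le t^5$ on $|z|\le\varrho$. Therefore $|b(z)|=|b(z/|z|)|(1+O(t^{-2}))$ for $1\le|z|\le\varrho$, which proves (c). ∎

> **Algorithm 1** (signed multi-step inertia).
> **Input:** depth $t$, stepsize $\eta$, initial point $x^0$.
> 1. Set $\delta=t^4/M^2$, $\rho=1-\delta$ and $a(z)=(1-\rho z)b(z)$.
> 2. Define $\alpha_1,\dots,\alpha_t$ by $a(z)=1-p\sum_i\alpha_iz^i$, and set $\beta=0$.
> 3. For $k=0,1,\dots$, sample a block, compute or estimate its gradient, and apply (2).

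In every statement about Algorithm 1, $t$ exceeds a threshold depending only on $N$, and $r$ is any number with
$$0<r\le\frac1{12}\min\Big\{\delta,\frac{\nu}{M\delta}\Big\},\qquad \nu:=p\eta\mu. \tag{7}$$

**Remark 1.** The threshold on $t$ is large, and some $|\alpha_i|$ grow root-exponentially. The construction determines the asymptotic capability of (2). It is not a tuning rule for small $t$.

For estimated gradients we use the unbiased case of the variance-reduction condition of [5, 9].

**Assumption 1.** The error $e^k$ in the sampled block gradient has mean zero given the past and $P_k$. There are nonnegative adapted variables $\Gamma_k$, with $\Gamma_0$ deterministic, and constants $V_1,V_\Gamma\ge0$ and $\tau\in(0,1]$, such that
$$\mathbb E_k|e^k|^2\le\Gamma_k+V_1\Delta_k,\qquad \mathbb E_k\Gamma_{k+1}\le(1-\tau)\Gamma_k+V_\Gamma\Delta_k,\qquad \Delta_k=\sum_{i=0}^t|d^{k-i}|^2.$$
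Moreover, $\eta^2(V_1+V_\Gamma/\tau)\le t^{-3}$ and $r\le\tau/6$.

Exact gradients satisfy this assumption with $\tau=1$. For SAGA [1], the displayed bounds hold with constants independent of $t$, because $\beta=0$.

## 4 Convergence analysis

### 4.1 Limits for arbitrary parameters

**Lemma 4.** *Suppose that $(\eta,\alpha,\beta)$ has rate $r$ on $\mathcal Q$. Then $\nu=p\eta\mu\le8/\kappa$. With $h=\mu$ in Lemma 2, the polynomial $D_\nu$ has no zeros in $|z|\le R$, and $\|S_\nu\|_R^2\le e^\ell$.*

*Proof.* Take $m=\infty$, a Hessian as in Lemma 2, and an eigenvector $x^0$. Since $\|\mathbb Ed\|<\infty$, formula (6) shows that $D_\lambda$ has no zeros in $|z|\le R$. For $H=\mu I$, equations (3), (5) and (6) give
$$\|d\|^2=\|\mathbb Ed\|^2+e^{-\ell}\|S_\nu\|_R^2\|d\|^2.$$
As $0<\|d\|<\infty$, the norm bound follows.

Next take scalar blocks and $H=hI+s(e_1e_2^\top+e_2e_1^\top)$, with $h=\frac{L+\mu}2$ and $|s|\le\frac{L-\mu}2$. The polynomial $a$ does not depend on $s$. Hence $(1-z)a/z+p\eta h$ omits the interval $[-2c,2c]$ on the unit disc, where $c=p\eta(L-\mu)/4$. It therefore equals $c(\varphi+1/\varphi)$ for a holomorphic self-map $\varphi$ of the disc with $\varphi(0)=0$. Comparing residues at $0$ gives $\varphi'(0)=c$. By Schwarz's lemma $c\le1$, so $\nu\le4/(\kappa-1)\le8/\kappa$. ∎

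**Theorem 1.** *For all $N\ge2$, $t\ge1$ and $\kappa\ge2$,*
$$G_t^{\mathcal S}(\kappa)\le G_t(\kappa)\le\min\big\{32e^{\sqrt{\ell t}},\,4\kappa^{1/3}\big\},\qquad G_t^+(\kappa)\le800\,t.$$

*Proof.* Write $D=D_\nu$ and $S=S_\nu$. We bound $r$ in terms of $\nu$ in three ways. The theorem then follows from $\nu\le8/\kappa$.

*The depth bound.* Apply Lemma 1 to $F(z)=D(Rz)$. Then
$$e^\ell\ge\|S\|_R^2=(1+R^2-2R\gamma_0)m_0\ge(1-\gamma_0^2)m_0=\prod_{j=1}^t(1-\gamma_j^2)^{-1}.$$
Thus $\sum_{j\ge1}\gamma_j^2\le\ell$, and so $\sum_{j\ge1}|\gamma_j|\le\sqrt{\ell t}$. The recursion at $z=1/R$ gives
$$\nu=F(1/R)\ge\Big(1-\frac1R\Big)\prod_{j=1}^t(1-|\gamma_j|)\ge\frac r2\prod_{j=1}^t\frac{1-\gamma_j^2}{1+|\gamma_j|}\ge\frac r4e^{-\sqrt{\ell t}}.$$

*The saturation bound.* We have $S(0)=1$ and $S'(1)=-1/\nu$. Cauchy–Schwarz on the Taylor coefficients of $S$ gives
$$\nu^{-2}\le(e^\ell-1)\sum_{j\ge1}j^2R^{-2j}\le\frac{R^2(R^2+1)}{(R^2-1)^3}\le r^{-3}. \tag{8}$$

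*Nonnegative parameters.* We show that $r\le100\nu t$. Otherwise we may decrease $r$ to $100\nu t$. Then (8) gives $r\le(100t)^{-2}$.

Write $a=1-A+\nu B$, with $A=p\sum_i\alpha_iz^i$ and $B=\sum_i\beta_iz^i$. Since $D>0$ on $[0,R]$, we have $a(R)<\nu R/r$. Therefore $A(R)\ge1-\frac2{100t}$.

Put $\theta=1/(32t^2)\ge r$ and $y=1-\theta$. The coefficients of $A$ are nonnegative, so
$$A(y)\ge(y/R)^tA(R)\ge1-2t\theta-\frac2{100t}.$$
Consequently
$$0<\frac1{S(y)}=a(y)+\frac{\nu y}\theta\le2t\theta+\frac2{100t}+\nu t+\frac\nu\theta\le\frac1{16t}+\frac4{100t}<\frac1{8t}.$$
But Cauchy–Schwarz gives $S(y)^2\le e^\ell/(1-y^2)\le2/\theta=64t^2$, a contradiction. ∎

### 4.2 Quadratics and block term decomposition

We now turn to Algorithm 1.

**Lemma 5.** *If $\nu\le\lambda\le t^{-10}$, then $D_\lambda$ has no zeros in $|z|\le R$, and $\|S_\lambda\|_R^2\le e^{\ell-4/t}$. The function $S_0=1/a$ is analytic on $|z|\le R$ and satisfies the same bound.*

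*Proof.* Split the circle $|z|=R$ into the *near arc* $|z-1|\le t^{-3}$ and the remaining *far arc*. On this circle $|R^2-z|=R|1-z|$. With $\psi=z/b$, define
$$W=\frac{D_\lambda}{(R^2-z)b}=\frac{c_1}{R^2-z}+(1+\rho-\rho R^2-\rho z)+\lambda\frac{\psi(z)-\psi(R^2)}{R^2-z}.$$
By (7),
$$c_1=\lambda\psi(R^2)-(R^2-1)(1-\rho R^2)\ge\frac{\lambda}{2M}-3r\delta\ge0.$$
So the first term of $W$ has nonnegative real part. The second has real part at least $\delta/2+\rho(R-\operatorname{Re}z)$.

On the near arc, the third term is $\lambda$ times an average of $-\psi'=(zb'/b-1)/b$ over the segment $[z,R^2]$. Its real part is positive by Lemma 3(a,b). On the far arc, the third term is $O(t^{-7})$, while $R-\operatorname{Re}z\ge t^{-6}/3$.

Hence $\operatorname{Re}W\ge\delta/2$ on the circle, and so on the disc. In particular $D_\lambda$ has no zeros there. Also $|W|^{-2}\le\frac2\delta\operatorname{Re}W^{-1}$, and the right side has mean $2R^2/\delta$ over the circle.

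Since $|S_\lambda|=1/(R|bW|)$, the near arc contributes $O(M^{-2}\delta^{-1})=O(t^{-4})$ to $\|S_\lambda\|_R^2$. For $\lambda=0$ the same holds because $\|(1-\rho z)^{-1}\|_R^2\le2/\delta$. On the far arc, $1/S_\lambda=(1-z)b\,(1+O(t^{-7}))$, and Lemma 3(c) finishes the proof. ∎

**Lemma 6.** *Under Assumption 1, for every stopping time $\mathsf T$ and every finite horizon,*
$$\|w1_{k\le\mathsf T}\|^2\le e^{-\ell+2/t}\|d1_{k\le\mathsf T}\|^2+O(\eta^2\Gamma_0/\tau).$$

*Proof.* Now $d^{k+1}=P_ku^k-\eta e^k$, so
$$\mathbb E_k|w^{k+1}|^2=e^{-\ell}\mathbb E_k|d^{k+1}|^2+p\eta^2\mathbb E_k|e^k|^2.$$
Multiply the recursion for $\Gamma_k$ by $R^{2k+2}1_{k<\mathsf T}$ and sum, using $R^2(1-\tau)\le1-\tau/2$. This gives
$$\sum_{k<m}R^{2k}\mathbb E[|e^k|^21_{k<\mathsf T}]\le\frac{2\Gamma_0}\tau+O(t)\Big(V_1+\frac{V_\Gamma}\tau\Big)\|d1_{k\le\mathsf T}\|^2.$$
The stepsize condition in Assumption 1 completes the proof. ∎

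**Theorem 2.** *If $p\eta L\le t^{-10}$ and Assumption 1 holds, then Algorithm 1 has rate $r$ on $\mathcal Q$.*

*Proof.* Take $x^*=0$. By unbiasedness, the identity $ad=w-zg$ and formula (6) remain valid. Inequality (3) and Lemmas 5 and 6 give $\|d\|\le C+e^{-1/t}\|d\|$, with $C$ independent of $m$. Thus $\|d\|$ and $\|w\|$ stay bounded as $m\to\infty$. So does $\|g\|$, because $zg=w-ad$. Finally, $|g^k|\ge\nu|x^k|$. ∎

**Theorem 3.** *Let $f$ and $x^*$ be as in Proposition 1. Let the nonzero eigenvalues of $H=\nabla^2f(x^*)$ lie in $[\mu,L]$, and let $p\eta L\le t^{-10}$. Suppose that Assumption 1 holds until the iterates leave some neighborhood of $x^*$. Then there is a constant $C$, independent of $x^0$ and $\Gamma_0$, with the following property. With probability at least $1-C(|x^0-x^*|^2+\Gamma_0)$, Algorithm 1 converges to an exact decomposition $x^\infty$, and*
$$|x^k-x^\infty|=o\big((1+r)^{-k}\big)\qquad(k\to\infty).$$
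*If $x^*$ has positive entries, the same holds when each step is projected onto the nonnegative orthant.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $H$, and put $q^k=\Pi g^k$. Let $\mathsf T$ be the exit time from a small ball around $x^*$. By enlarging $C$, we may assume that $x^0$ lies in the concentric ball of half the radius.

If $\bar x$ is the point of $\mathcal M$ nearest to $x$, then $\nabla f(x)=H(x-\bar x)+o(|x-\bar x|)$ as $x\to x^*$. By Proposition 1, $|H(x-\bar x)|\ge\frac\mu2|x-\bar x|$ near $x^*$. So, given $\varepsilon>0$, we can choose the ball such that
$$ad=w-z(q+\epsilon_2),\qquad (1-z)q=q^0+p\eta Hd+\epsilon_1,$$
where $|\epsilon_1^k|\le\varepsilon|d^k|$ and $|\epsilon_2^k|\le\varepsilon|q^k|$ for $k<\mathsf T$.

On $\ker H$, this system gives $q=0$ and $d=S_0(w-z\epsilon_2)$. On the other eigenspaces it gives
$$D_\lambda d=(1-z)(w-z\epsilon_2)-z(q^0+\epsilon_1),\qquad D_\lambda q=\lambda(w-z\epsilon_2)+a(q^0+\epsilon_1).$$
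Replace $w^k$ by zero for $k>\mathsf T$, and $\epsilon_1^k,\epsilon_2^k$ by zero for $k\ge\mathsf T$. By causality, this changes neither $d^k$ for $k\le\mathsf T$ nor $q^k$ for $k<\mathsf T$.

Put $\mathsf d=\|d1_{k\le\mathsf T}\|$, $\mathsf q=\|q1_{k<\mathsf T}\|$ and $E_0=|x^0-x^*|+\Gamma_0^{1/2}$. Lemmas 5 and 6 give
$$\mathsf d\le e^{-1/t}\mathsf d+CE_0+C\varepsilon(\mathsf d+\mathsf q),\qquad \mathsf q\le C(\mathsf d+E_0)+C\varepsilon(\mathsf d+\mathsf q),$$
with $C$ independent of $m$ and $\varepsilon$. For small $\varepsilon$ we obtain $\mathsf d+\mathsf q\le C'E_0$ for all $m$.

Leaving the ball requires $\sum_{k\le\mathsf T}|d^k|$ to be at least half its radius. By the Cauchy–Schwarz and Markov inequalities, this has probability at most $C''E_0^2$. On the event $\mathsf T=\infty$, the sum $\sum_kR^{2k}(|d^k|^2+|q^k|^2)$ is almost surely finite. This gives convergence to a point of $\mathcal M$ at the stated rate. If the ball lies in the positive orthant, the projection is inactive on this event. ∎

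### 4.3 Smooth strongly convex functions

In this subsection $f\in\mathcal S$, gradients are exact, $x^*=0$ and $f(0)=0$. We take
$$\lambda:=p\eta L=t^{-K}M^{-1/2},$$
where $K>0$ will be fixed below. We write $A\lesssim B$ if $A\le t^CB$ for large $t$, with $C$ depending only on $N$ and not on $K$. For large $t$ we have $1/M\le\lambda$, $r\le\delta\le\lambda^2$ and $R^4\le\varrho$. Also, $\lambda$ decays faster than every power of $1/t$.

Define a filtered velocity and position by $v=bd/M$ and $y^k=x^0+\sum_{i\le k}v^i$. Put
$$\zeta=M(1-z)v,\qquad \Theta=\frac{1/b-1/M}{1-z}=\frac\chi M+(1-z)\Theta_1.$$
Then (5) gives
$$\zeta=w-zg-M\delta zv,\qquad d=v+\Theta\zeta,\qquad x-y=M\Theta v=\chi v+\Theta_1\zeta, \tag{9}$$
and hence
$$d-v=\Theta w-z\Theta g-\delta z(x-y). \tag{10}$$
Lemma 3(b,c) and the maximum principle show that
$$|\Theta|\le e^{\ell/2-2/t}\quad\text{and}\quad|\Theta_1|\lesssim1\qquad\text{on }|z|\le\varrho. \tag{11}$$

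Convexity controls $\langle g^k,d^k\rangle$, whereas the energy balance involves $\langle g^k,v^k\rangle$. The next lemma connects them. After a suitable coupling, consecutive iterates differ by approximately $v$.

Put $J=t^8$, $[q]_i^2=\sum_{k\le i}\varrho^{2(k-i)}\mathbb E|q^k|^2$ and $Y_j=[\zeta]_{j+1}+[v]_{j+1}$.

**Lemma 7.** *For each $j\ge0$ there is a random vector $\check x$ that has the same law as $x^{j+J}$ given the first $j$ iterations, and satisfies*
$$\big(\mathbb E|x^{j+J+1}-\check x-v^{j+1}|^2\big)^{1/2}\lesssim\lambda Y_j.$$

*Proof.* Run a second, primed copy of the method. It agrees with the first up to time $j$, and uses $P_{i+1}$ in place of $P_i$ for $i\ge j$. Take $\check x=x'^{\,j+J}$, and write $\hat q^i=q^{i+1}-q'^{\,i}$ for each sequence $q$. Then
$$\hat d=\hat v+\Theta\hat\zeta,\qquad\hat x=\hat y+\chi\hat v+\Theta_1\hat\zeta,\qquad(1-z)\hat v=\hat\zeta/M,\qquad(1-z)\hat y=\hat v. \tag{12}$$
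For $i\le j$ we have $\hat y^i=v^{i+1}$, $\hat v^i=\zeta^{i+1}/M$ and $\hat\zeta^i=\zeta^{i+1}-\zeta^i$.

For $i>j$, the steps $d^{i+1}$ and $d'^{\,i}$ use the same fresh projection $P_i$. Therefore $\mathbb E|\hat w^i|^2=e^{-\ell}\mathbb E|\hat d^i|^2$. Moreover,
$$\hat\zeta^i=\hat w^i-\hat g^{i-1}-M\delta\hat v^{i-1},\qquad|\hat g^{i-1}|\le\lambda|\hat x^{i-1}|.$$
Hence, for $i\ge j$,
$$[\hat\zeta]_i\le3\varrho^{j-i}Y_j+e^{-\ell/2}[\hat d]_i+2\lambda[\hat x]_i+2[\hat v]_i.$$
By (11), and (3) at radius $\varrho$, we have $[\hat d]_i\le[\hat v]_i+e^{\ell/2-2/t}[\hat\zeta]_i$. Absorbing the last term gives
$$[\hat\zeta]_i\lesssim\varrho^{j-i}Y_j+\lambda[\hat x]_i+[\hat v]_i. \tag{13}$$

Let $Z=\max_{j\le i\le j+J}[\hat\zeta]_i$. For $i$ in this range, summing (12) from time $j$ gives
$$[\hat v]_i+\big(\mathbb E|\hat y^i-v^{j+1}|^2\big)^{1/2}\lesssim(Y_j+Z)/M,\qquad[\hat x]_i\lesssim Y_j+Z.$$
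So (13) yields $Z\lesssim Y_j+\lambda Z$, and thus $Z\lesssim Y_j$. Since $\varrho^{-J}\le e^{-t/2}\le\lambda$, a second use of (13) gives $[\hat\zeta]_{j+J}\lesssim\lambda Y_j$. The formula for $\hat x$ in (12) now proves the claim. ∎

Fix a finite horizon $m>J$, and let $C_0$ denote constants independent of $m$. Put
$$X^2=\|d\|^2+\|v\|^2+\|g\|^2,\qquad\phi_k=R^{2k}p\eta\,\mathbb Ef(x^k),\qquad\Sigma=\sum_{k\le m}\phi_k,\qquad\Phi_m=\max_{k\le m}\phi_k.$$
By (9), (11) and smoothness,
$$\|\zeta\|^2+\|x-y\|^2+\sum_{j<m}R^{2j}Y_j^2\lesssim X^2,\qquad\|(1-z)g\|\le\lambda X+C_0. \tag{14}$$

**Lemma 8.** $\ \phi_m-3r\Sigma+\dfrac\chi M\|g\|^2-\langle\!\langle g,v\rangle\!\rangle\lesssim\lambda^2X^2+\lambda\Phi_m+C_0.$

*Proof.* Let $k=j+J+1$ and $\hat x=x^k-\check x$. By Lemma 7, $\mathbb Ef(\check x)=\mathbb Ef(x^{k-1})$ and $\mathbb E\langle g^j,\hat x\rangle=\mathbb E\langle g^j,d^k\rangle$. Convexity therefore gives
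$$p\eta\,\mathbb E[f(x^k)-f(x^{k-1})]\le\mathbb E\langle g^k,\hat x\rangle=\mathbb E\langle g^k,v^k\rangle+\mathbb E\langle g^j,d^k-v^k\rangle+\mathbb E\langle g^k-g^j,\hat x-v^k\rangle.$$
Multiply by $R^{2k}$ and sum over $J<k\le m$. The left side is at least $\phi_m-3r\Sigma-C_0$. The first term on the right sums to at most $\langle\!\langle g,v\rangle\!\rangle+C_0$.

For the last term, use $|g^k-g^j|\le\lambda\sum_{j<i\le k}|d^i|$ and $v^k-v^{j+1}=M^{-1}\sum_{j+1<i\le k}\zeta^i$. By Lemma 7 and (14), its sum is $\lesssim\lambda^2X^2$.

The middle term sums to $\langle\!\langle z^{J+1}g,d-v\rangle\!\rangle$, which we expand using (10). Write $\Theta=\sum_i\theta_iz^i$, so that $|\theta_i|\le2\varrho^{-i}$. In $\Theta w$, the terms with $i\le J$ contribute zero by the martingale property. The remaining terms of $\Theta w$, and the term $\delta z(x-y)$, contribute $\lesssim\lambda^2X^2$.

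It remains to treat $z\Theta g$. For $1\le i_1,i_2\le i$,
$$\big|\langle\!\langle z^{i_1}g,z^{i_2}g\rangle\!\rangle-\|g\|^2\big|\le O(i^2R^{2i})\,(\lambda^2X^2+\lambda\Phi_m+C_0).$$
This follows by polarization from (14), $r\le\lambda^2$, and the bounds
$$\|(z^{i_1}-z^{i_2})g\|\le iR^i\|(1-z)g\|,\qquad0\le R^{2i_1}\|g\|^2-\|z^{i_1}g\|^2\le2\lambda iR^{2i}\Phi_m.$$
The last bound uses $|\nabla f|^2\le2Lf$. Now sum against the coefficients $\theta_i$, whose total is $\chi/M$. We find that $\langle\!\langle z^{J+1}g,z\Theta g\rangle\!\rangle$ equals $\frac\chi M\|g\|^2$ up to the stated error. ∎

**Theorem 4.** *There is $K$, depending only on $N$, such that Algorithm 1 with exact gradients and $p\eta L=t^{-K}M^{-1/2}$ has rate $r$ on $\mathcal S$.*

*Proof.* Put $U^k=M(\rho v^k+\delta y^k)$. By (9),
$$Mv^{k+1}=\rho Mv^k-g^k+w^{k+1},\qquad U^{k+1}=U^k-g^k+w^{k+1}.$$
Take second moments, multiply by $R^{2k}$, and sum over $0\le k\le m$. At $k=m$, the second moment of each left side is at least $\mathbb E|w^{m+1}|^2$. We obtain
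$$(R^{-2}-\rho^2)M^2\|v\|^2+2\rho M\langle\!\langle g,v\rangle\!\rangle\le\|g\|^2+\|w\|^2,$$
$$2\rho M\langle\!\langle g,v\rangle\!\rangle+2M\delta\langle\!\langle g,y\rangle\!\rangle\le2r\|U\|^2+\|g\|^2+\|w\|^2+C_0.$$
Here $R^{-2}-\rho^2\ge\delta-2r$, and
$$\|U\|^2\le2M^2\|v\|^2+4M^2\delta^2(\|x\|^2+\|x-y\|^2).$$
Strong convexity gives $\langle\!\langle g,y\rangle\!\rangle\ge\Sigma+\frac\nu2\|x\|^2-\|g\|\|x-y\|$.

Add the two inequalities. By (7), the terms in $\|x\|^2$ have the favorable sign and can be dropped. Using (14), $M\delta=t^4/M$ and $\|w\|\le\|d\|$, we get
$$\tfrac12t^4\|v\|^2+4\rho M\langle\!\langle g,v\rangle\!\rangle+2M\delta\Sigma\le2\|g\|^2+2\|d\|^2+o(1)X^2+C_0.$$
Now insert Lemma 8. Since $M\lambda^2=t^{-2K}$, we can fix $K$ so large that the resulting multiple of $X^2$ is $o(1)X^2$. As $\chi\ge2$ and $12r\le\delta$,
$$\tfrac12t^4\|v\|^2+2\|g\|^2+M\phi_m\le2\|d\|^2+o(1)(X^2+M\Phi_m)+C_0. \tag{15}$$

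We next bound $\|d\|$. By (5) and (11), $\|\Theta w\|\le e^{-2/t}\|d\|$. By (14) and the identity $\Theta=\chi/M+(1-z)\Theta_1$, we have $\|z\Theta g\|\lesssim\lambda X+C_0$. So (10) yields
$$\|d\|\le2t\|v\|+o(1)\|g\|+C_0.$$
Substituting this into (15) gives $\|g\|^2+M\phi_m\le\frac12M\Phi_m+C_0$ for every $m>J$. Taking the maximum over horizons up to $m$ shows that $\Phi_m$ is bounded. Hence $\|g\|$ is bounded, and $|g^k|\ge\nu|x^k|$ completes the proof. ∎

## 5 Comparison of signed and nonnegative inertia

**Corollary 1.** *Let $t$ exceed a threshold depending only on $N$. Then*
$$t^{-15}e^{\sqrt{\ell t}}\le G_t(\kappa)\le32e^{\sqrt{\ell t}}\qquad\text{if }\kappa\ge e^{3\sqrt{\ell t}},$$
$$t^{-K-5}e^{\frac12\sqrt{\ell t}}\le G_t^{\mathcal S}(\kappa)\le32e^{\sqrt{\ell t}}\qquad\text{if }\kappa\ge e^{\frac52\sqrt{\ell t}}.$$
*As $\kappa\to\infty$, every depth $t\ge\log^2\kappa/(9\ell)$ has $G_t(\kappa)=\kappa^{1/3+o(1)}$.*

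*Proof.* The upper bounds are Theorem 1. For the lower bounds, take equality in (7), so that
$$12\kappa r=\min\{\kappa t^4M^{-2},\ p\eta L\,Mt^{-4}\}.$$
Insert Lemma 3(a), with $p\eta L=t^{-10}$ for Theorem 2 and $p\eta L=t^{-K}M^{-1/2}$ for Theorem 4. For the last claim, use depth $\lfloor\log^2\kappa/(9\ell)\rfloor$ and set the remaining parameters to zero. ∎

The least depth that gives gain $\kappa^\theta$, as $\kappa\to\infty$, is therefore as follows.

| Parameters | Class | Range of $\theta$ | Least depth |
|---|---|---|---|
| $\alpha_i\ge0$, $\lvert\beta_i\rvert\le1$ | $\mathcal Q$ or $\mathcal S$ | $\theta>0$ | at least $\kappa^\theta/800$ |
| signed | $\mathcal Q$ | $0<\theta<1/3$ | $(1+o(1))\,\theta^2\ell^{-1}\log^2\kappa$ |
| signed | $\mathcal S$ | $0<\theta<1/5$ | between $1-o(1)$ and $4+o(1)$ times $\theta^2\ell^{-1}\log^2\kappa$ |
| signed | $\mathcal Q$ or $\mathcal S$ | $\theta>1/3$ | no depth suffices |

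For third-order tensors, $N=3$ and $\sqrt\ell\approx0.637$.

## 6 Conclusion

When inertia acts only on the sampled block, the best gain from depth $t$ on sufficiently ill-conditioned quadratics is $\exp(\sqrt{\ell t}+O(\log t))$. Negative parameters are necessary for any superlinear gain. A root-exponential gain also holds with unbiased variance reduction, locally for block term decomposition, and globally for smooth strongly convex functions.

On the last class, the constant in front of $\sqrt{\ell t}$ lies between $1/2$ and $1$, and we have not determined it. Our limits are worst-case statements about mean-square rates with constant parameters. Time-varying schedules, biased estimators and active nonsmooth regularizers are not covered.
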